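# CLASSIFIER-FREE GUIDANCE AT THE CLEAN ENDPOINT: TERMINAL LAWS AND THE ZERO-NOISE LIMIT IN TOTAL VARIATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Classifier-free guidance (CFG) defines a family of samplers whose noise parameter $\eta$ runs from DDIM to DDPM. Their terminal densities are known to converge pointwise as $\eta\downarrow0$ when the data have smooth positive densities, the drifts are globally Lipschitz, and the correction terms are bounded. We prove convergence in total variation, without early stopping and with no assumption on the data distribution, which may be atomic, manifold-supported, fractal, or heavy-tailed. For a scale $w\ge1$, we require only that the power tilt have finite mass and that the clean classifier be continuous almost everywhere. The conclusion holds even though the samplers can stay a fixed distance apart just before the endpoint. We also show that the theorem admits no rate: convergence can be arbitrarily slow for two separated classes on the line. Between positive noise parameters, in contrast, we give a relative-entropy bound independent of the dimension and the geometry of the data. The convergence theorem extends to guidance schedules and evidence-responsive policies.

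## 1 INTRODUCTION

A diffusion model can be sampled with fresh noise at each step, as in DDPM, or deterministically, as in DDIM (Ho et al., 2020; Song et al., 2021). With exact scores and exact initialization, the continuous-time versions of these samplers have the same output. Classifier-free guidance (Ho & Salimans, 2022) breaks this equivalence, and neither sampler generally produces the power tilt suggested by the guided score (Chidambaram et al., 2024; Bradley & Nakkiran, 2025).

Anonymous (2026, Theorem 7) connects the two samplers. That theorem writes the terminal density at each noise parameter $\eta$ as the power tilt times a Feynman–Kac correction, and shows that the correction converges pointwise as $\eta\downarrow0$. Its regularity conditions must hold up to the end of sampling, so they exclude data on a lower-dimensional set. For such data the score blows up and the deterministic flow ceases to be invertible. This leaves the following question:

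*Does the output of nearly deterministic guidance approach that of DDIM in total variation when the data have no regularity, and how quickly?*

Earlier work treats density formulas and singular endpoints separately. Skreta et al. (2025) identify the score-separation weight that appears in the correction. Jiang & Ma (2026) obtain the deterministic density at a positive cutoff, and Luo et al. (2026) give representations with learned scores. At the endpoint, Azangulov et al. (2026) prove support recovery for guided DDPM on compactly supported data through a relative-entropy bound. Cao et al. (2026) prove it for both samplers when class supports are convex and disjoint, and Alieva et al. (2026) treat stochastic samplers with inexact scores on manifolds. Cont (2026) discusses obstructions to a regular deterministic flow at the endpoint. The effect of sampler noise on score and initialization errors is studied by Cao et al. (2023) and Schaeffer et al. (2025). To our knowledge, none of these results gives a total-variation zero-noise limit for singular data.

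The question is a vanishing-diffusivity problem with a singular drift. In general, such limits need not be strong or even unique (Colombo et al., 2023). The classical route to strong convergence combines weak convergence with conservation of the $L^2$ norm by the limiting flow (DiPerna & Lions, 1989). Here that conservation fails, because DDIM merges trajectories at the endpoint. We show that arbitrarily weak noise dissipates, in the limit, at least as much norm as this merging removes.

We make three contributions. First, we extend the terminal law to arbitrary data and prove its zero-noise limit in total variation (Theorem 2, our main result). Second, we bound the distance between any two stochastic samplers and show that no corresponding rate exists at $\eta=0$ (Theorems 3 and 4). Third, we carry the limit over to time–evidence potentials (Corollary 5).

## 2 BACKGROUND ON GUIDED SAMPLING

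### 2.1 Sampling dynamics and conditional evidence

Let $\mu$ be any Borel probability measure on $\mathbb R^d$, and let $\mu^c=f\mu$ be the conditional law. For a label $c$, the function $f=p(c\mid\cdot)/p(c)$ is the normalized clean classifier. Generation time is $t\in[0,T]$, and $\tau=T-t$ always denotes the remaining noise variance. For $t<T$, set

$$p_t=\mu*\mathcal N(0,\tau I),\qquad p^c_t=\mu^c*\mathcal N(0,\tau I),\qquad K_t=\log(p_t^c/p_t).$$

A smooth potential $\phi(t,z)$ determines an unnormalized tilt and a guided score,

$$\pi_t=p_te^{\phi(t,K_t)},\qquad b_t=\nabla\log\pi_t=\nabla\log p_t+\phi_z\nabla K_t. \tag{1}$$

Fixed-scale CFG is $\phi=wz$. For $\eta\in[0,1]$ and an initial probability density $\nu$, the sampler is

$$dX_t=\tfrac{1+\eta^2}{2}\,b_t(X_t)\,dt+\eta\,dW_t,\qquad X_0\sim\nu. \tag{2}$$

We write $\rho^\eta_t$ for the law of $X_t$ and $Q^\eta_\nu$ for the path law, extended linearly to finite initial measures. The cases $\eta=0$ and $\eta=1$ are continuous-time DDIM and DDPM. Variance-preserving sampling takes the form (2) after a deterministic rescaling and time change.

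### 2.2 The density correction

Define the boundary factor $C_0=\nu/\pi_0$ and the transport residual

$$R=\frac{\partial_t\pi+\frac12\Delta\pi}{\pi}=\phi_t+\tfrac12(\phi_{zz}+\phi_z^2-\phi_z)|\nabla K|^2. \tag{3}$$

The second equality holds because $p$ and $p^c$ solve the backward heat equation. In these coordinates, the representation of Anonymous (2026) reads

$$\rho_t^\eta(y)=\pi_t(y)\,\mathbb E\Big[C_0(Y_t)\,e^{-\int_0^tR(t-s,Y_s)\,ds}\Big], \tag{4}$$

where the auxiliary process solves

$$dY_s=-\tfrac{1-\eta^2}{2}\,b_{t-s}(Y_s)\,ds+\eta\,dW_s,\qquad Y_0=y. \tag{5}$$

Appendix A verifies (4) for arbitrary data at every $t<T$.

### 2.3 Problem formulation

We study the zero-noise limit $\eta\downarrow0$ at the clean endpoint $t=T$, in the distance $\mathrm{TV}(\rho,\rho')=\sup_A|\rho(A)-\rho'(A)|$. At a fixed $t<T$, this limit follows quickly from (4). It is not uniform in $t$, however.

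For example, take $d=1$, $\mu=\mu^c=\delta_0$ and $\nu=\mathcal N(\sqrt T,T)$. Solving (2) gives

$$X_t/\sqrt\tau\sim\mathcal N\big((\tau/T)^{\eta^2/2},\,1\big).$$

Thus $\lim_{t\uparrow T}\mathrm{TV}(\rho_t^\eta,\rho_t^0)$ is the same positive constant for every $\eta>0$. The discrepancy disappears at $t=T$ in this example, since both samplers end at $0$. The problem is to show that it also disappears when the data have structure at every scale.

## 3 THE TERMINAL LAW AND ITS ZERO-NOISE LIMIT

In Sections 3 and 4, let $\phi=wz$ with $w\ge1$, and assume

$$Z:=\int f^w\,d\mu<\infty. \tag{6}$$

This says that the power tilt $\pi_T:=f^w\mu$ has finite mass. It always holds for a label, with $Z\le p(c)^{1-w}$.

**Proposition 1 (Terminal law for arbitrary data).** *For every $\eta\in[0,1]$ and every initial density $\nu$, the limit $X_T=\lim_{t\uparrow T}X_t$ exists and $\int_0^T|R(t,X_t)|\,dt<\infty$ almost surely. The path measure $P^\eta=e^{\int_0^TR\,dt}\,Q^\eta_{\pi_0}$ has terminal marginal $\pi_T$, and*

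$$\rho^\eta_T(dy)=\pi_T(dy)\;\mathbb E_{P^\eta}\Big[C_0(X_0)\,e^{-\int_0^TR(t,X_t)\,dt}\,\Big|\,X_T=y\Big]. \tag{7}$$

*Moreover, $\rho_T^\eta(A)\to\rho_T^0(A)$ as $\eta\downarrow0$ for each Borel set $A$.*

Under $P^\eta$, the path before any time $t<T$, read backward from $X_t$, follows (5). At $\eta=0$, the expectation in (7) averages over all guided trajectories that merge at $y$.

The main theorem makes the convergence uniform in $A$. Its one further hypothesis concerns the classifier.

**(C)** *Some real-valued version of $f$, restricted to $\operatorname{supp}\mu$, is continuous at $\mu^c$-almost every point.*

**Theorem 2 (Zero-noise limit in total variation).** *Let $\mu$ be any probability measure on $\mathbb R^d$, let $w\ge1$, and assume (6) and (C). Then, for every initial density $\nu$,*

$$\lim_{\eta\downarrow0}\mathrm{TV}(\rho_T^\eta,\rho_T^0)=0.$$

*Equivalently, the correction in (7) converges in $L^1(\pi_T)$ to its deterministic counterpart.*

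**What the hypothesis covers.** Condition (C) holds for every $\mu$ if the classifier is continuous. It also holds for a hard label $p(c\mid x)=\mathbf 1_A(x)$ with $\mu(\partial A)=0$, for finitely many classes with disjoint supports, and for the smooth positive densities assumed by Anonymous (2026). We need no moments, density, or geometric structure for $\mu$, and no bound on $C_0$, $R$, or the Lipschitz constant of the drift. At $w=1$ the sampler depends only on $\mu^c$, so we may take $\mu=\mu^c$ and (C) is automatic.

**Why the limit is strong.** Near a continuity point of $f$, the guided flow is essentially expanding when lengths are measured in units of $\sqrt\tau$. In coordinates that follow this flow, sampler noise therefore acts through a decreasing family of Dirichlet forms. On the slow time scale $\frac{\eta^2}{2}\log(1/\tau)$, the correction follows the semigroup of the limiting form. We show that any function fixed by this semigroup depends only on the DDIM endpoint. Noise thus erases everything that DDIM loses by merging trajectories, which gives

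$$\limsup_{\eta\downarrow0}\|d\rho^\eta_T/d\pi_T\|_{L^2(\pi_T)}\le\|d\rho^0_T/d\pi_T\|_{L^2(\pi_T)}$$

after localization. This inequality turns weak convergence into strong convergence. Appendices B and C contain the proofs.

## 4 QUANTITATIVE DEPENDENCE ON THE SAMPLER

**Stochastic samplers.** Path laws with different noise parameters are mutually singular. Their outputs can still be compared through the ratio of those parameters.

**Theorem 3 (Comparison of stochastic samplers).** *Assume (6). For $\eta,\zeta\in(0,1]$,*

$$D_{\rm KL}(\rho_T^\eta\,\|\,\rho_T^\zeta)\le\frac14\Big(\frac\eta\zeta-\frac\zeta\eta\Big)^2\mathcal B,\qquad \mathcal B=\int\nu\log\frac{\nu}{\pi_0}+\log Z. \tag{8}$$

*For a label $c$ and $\nu=p_0^c$, we have $\mathcal B\le(w-1)\log(1/p(c))$.*

**The deterministic limit.** The bound (8) diverges as $\zeta\downarrow0$. The next result shows that no bound of this kind can reach DDIM. Consider the one-dimensional data

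$$\mu=\tfrac12\delta_{-1}+\tfrac12\mu^c,\qquad\operatorname{supp}\mu^c\subset[0,1],\qquad\nu=p_0^c. \tag{9}$$

The classes are separated, the classifier is locally constant on the support, and the initialization is the exact conditional marginal.

**Theorem 4 (The zero-noise limit has no rate).** *Fix $w>1$ and $T>0$.*

*(a) There is $c_0>0$ such that, for each $\eta\in(0,1]$, some two-point law $\mu^c$ in (9) gives $\mathrm{TV}(\rho_T^\eta,\rho_T^0)\ge c_0$.*

*(b) If $\omega(\eta)\to0$ as $\eta\downarrow0$, there are a single law $\mu^c$ in (9) and a sequence $\eta_n\to0$ with $\mathrm{TV}(\rho_T^{\eta_n},\rho_T^0)>\omega(\eta_n)$ for all $n$.*

In the construction, guidance depletes the side of a cluster that faces the other class. DDIM carries this depletion down to arbitrarily fine scales, while any positive noise eventually removes it. Splitting the cluster at a sufficiently fine scale records the difference in the output. The proofs are in Appendices D and E.

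## 5 TIME AND EVIDENCE POTENTIALS

**Corollary 5 (Schedules and evidence responses).** *Let $f$ be bounded, as it is for a label. Let $\phi$ be smooth on $[0,T]\times\mathbb R$ and satisfy, for some constant $\bar a$,*

$$1\le\phi_z\le\bar a,\qquad|\phi_t|\le\bar a(1+|z|),\qquad\phi_{zz}+\phi_z^2-\phi_z\ge0. \tag{10}$$

*Then Proposition 1 holds with $\pi_T=e^{\phi(T,\log f)}\mathbf 1_{\{f>0\}}\,\mu$. The limit in Theorem 2 holds if (C) holds. It also holds without (C) if $\phi(t,z)=z$ for $t$ near $T$.*

Condition (10) covers every smooth schedule $\phi=a(t)z$ with $a\ge1$. It also covers the exact-evidence Online-K policy of Anonymous (2026), for which $\phi_z=1+\lambda\,\mathrm{sigmoid}(\gamma(z-z_0))$ with $\lambda\ge0$ and $\gamma>0$.

## 6 CONCLUSION AND LIMITATIONS

The output of guided DDIM is the total-variation limit of the outputs of its stochastic counterparts, whatever the geometry of the data. This limit can be arbitrarily slow, although any two stochastic samplers obey a dimension-free comparison.

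Our results concern exact scores, continuous time, isotropic Gaussian noising, and scales of at least one. The smooth-density theorem of Anonymous (2026) also allows nonlinear forward drifts, anisotropic noise, and potentials outside (10), which we do not treat at singular endpoints. We do not know whether (C) is necessary. Without it, Proposition 1 still gives convergence on each Borel set.

## A IDENTITIES BEFORE THE ENDPOINT

In the appendices, write $\varepsilon=\eta^2$, $q_t=p^c_t$, $h_t=q_t/p_t$ and $Z_t=\int\pi_t$. The vector $G$ is standard Gaussian, and $x_\pm$ are the positive and negative parts of $x$. For measures, $\|\cdot\|_1$ is the total mass norm, which Markov kernels do not increase. Constants $\kappa,\kappa'$ never depend on $\eta$ or $t$.

### A.1 The representation for arbitrary data

Let $\xi$ have the posterior law of the data given $\xi+\sqrt\tau G=x$, and choose $r$ with $\mu(B(0,r))>0$. Since $\tau\nabla\log p_t(x)=\mathbb E\xi-x$, Jensen's inequality gives

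$$e^{\tau|\nabla\log p_t(x)|^2/2}\le\mathbb E\,e^{|\xi-x|^2/(2\tau)}=\frac{(2\pi\tau)^{-d/2}}{p_t(x)}\le\frac{e^{(|x|+r)^2/(2\tau)}}{\mu(B(0,r))}.$$

The same argument applies to $q_t$. When $\phi_z$ is bounded, $b$ is therefore smooth with linear growth, uniformly on compact subintervals of $[0,T)$. Equations (2) and (5) then have unique nonexplosive solutions before time $T$.

**Lemma 6.** *Let $\pi>0$ be any smooth function on $[0,T)\times\mathbb R^d$ such that $\pi_0$ is integrable and $b=\nabla\log\pi$ has this linear growth. Define $R$ by the first equality in (3), and put $\Lambda_t=\exp\int_0^tR(s,X_s)\,ds$. For each $t<T$:*

*(a) Formula (4) holds, and $X_t$ has marginal $\pi_t$ under $\Lambda_tQ^\eta_{\pi_0}$.*

*(b) $Z_t+\int_0^t\!\int R_-\pi=Z_0+\int_0^t\!\int R_+\pi$.*

*(c) $\|\rho_t^\eta-\rho_t^0\|_1\to0$ as $\eta\downarrow0$.*

*Proof.* Let $\varepsilon>0$, $U=\log\pi$, $\alpha=(1+\varepsilon)/2$ and $\beta=(1-\varepsilon)/2$. Consider Brownian motion of variance $\varepsilon$ on $[0,t]$, started from Lebesgue measure. Its path measure is invariant under time reversal. Girsanov's theorem applies to drifts of linear growth (Karatzas & Shreve, 1991, Corollary 3.5.16). Together with Itô's formula, it shows that $Q^\eta_{\pi_0}$ has density

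$$\pi_0(X_0)\exp\Big\{\tfrac\alpha\varepsilon[U_t(X_t)-U_0(X_0)]-\int_0^t\big(\tfrac\alpha\varepsilon\partial_sU+\tfrac\alpha2\Delta U+\tfrac{\alpha^2}{2\varepsilon}|b|^2\big)ds\Big\}$$

with respect to this measure. Likewise, the process (5), started from $\pi_t$ and read backward, has density

$$\pi_t(X_t)\exp\Big\{\tfrac\beta\varepsilon[U_t(X_t)-U_0(X_0)]-\int_0^t\big(\tfrac\beta\varepsilon\partial_sU-\tfrac\beta2\Delta U+\tfrac{\beta^2}{2\varepsilon}|b|^2\big)ds\Big\}.$$

We have $\alpha-\beta=\varepsilon$, $\alpha+\beta=1$ and $R=\partial_sU+\frac12\Delta U+\frac12|b|^2$. Hence the second density is $\Lambda_t$ times the first, which proves (a) for $\varepsilon>0$.

For $\varepsilon=0$, let $\Phi_t$ be the flow of $b/2$. Then (a) follows from

$$\tfrac{d}{dt}\log\big[\pi_t(\Phi_t)\det D\Phi_t\big]=R(t,\Phi_t). \tag{A.1}$$

For (b), integrate $\Lambda_t+\int_0^tR_-\Lambda_s\,ds=1+\int_0^tR_+\Lambda_s\,ds$ against $Q^\eta_{\pi_0}$ and use (a).

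For (c), approximation in $L^1$ lets us assume that $C_0$ is continuous. Drive (5) by one Brownian motion for all $\eta$. Its paths converge uniformly as $\eta\downarrow0$, so (4) and Fatou's lemma give $\liminf\rho_t^\eta\ge\rho_t^0$ pointwise. Dominated convergence gives $\|\rho_t^\eta-\rho_t^0\|_1=2\int(\rho_t^0-\rho_t^\eta)_+\to0$. □

### A.2 Energy identities

Call $\pi$ *regular* if, on each $[0,t]\times\mathbb R^d$ with $t<T$, it has Gaussian tails and the functions $R$ and $\nabla b$ are bounded together with all their spatial derivatives. For fixed-scale CFG this holds whenever $\mu$ has compact support, since these derivatives are expressed through posterior cumulants.

Let $\pi$ be regular and $C_0\in C_b^\infty$. Differentiating (4) shows that $C_t=\rho_t^\eta/\pi_t$ has bounded spatial derivatives on such intervals. By the Feynman–Kac formula, it solves

$$\partial_tV+\tfrac12b\cdot\nabla V=\tfrac\varepsilon2\,\pi^{-1}\operatorname{div}(\pi\nabla V)+S \tag{A.2}$$

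with $V=C$ and $S=-RC$. For any solution with these bounds and any function $\Theta$ smooth on its range, integration by parts and $\partial_t\pi=R\pi-\frac12\operatorname{div}(\pi b)$ give

$$\frac d{dt}\int\pi\,\Theta(V)=-\frac\varepsilon2\int\pi\,\Theta''(V)|\nabla V|^2+\int\pi\big(R\,\Theta(V)+S\,\Theta'(V)\big). \tag{A.3}$$

In particular, if $R\ge0$, then

$$\frac d{dt}\int\pi C^2\le-\varepsilon\int\pi|\nabla C|^2. \tag{A.4}$$

## B PASSAGE TO THE CLEAN ENDPOINT

### B.1 A general criterion

Put $N_t=\int_0^tR_-(s,X_s)\,ds$.

**Lemma 7.** *In the setting of Lemma 6, suppose that*

$$\sup_tZ_t<\infty,\qquad\int_0^T\!\!\int R_-\pi<\infty,\qquad\sup_\eta\int N_T\,dQ^\eta_{\pi_0}<\infty,\qquad\int_t^T\!\!\int|\nabla\pi_s|\,dx\,ds\le\kappa\sqrt\tau. \tag{B.1}$$

*Then $\pi_t$ has a weak limit $\pi_T$, and all conclusions of Proposition 1 hold with this limit. For each $r>0$,*

$$\lim_{t\uparrow T}\ \sup_\eta\ Q_\nu^\eta\Big(\sup_{s\ge t}|X_s-X_t|\ge r\Big)=0. \tag{B.2}$$

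*If $R\ge0$ and $C_0\le1$, then $\rho_t^\eta\le\pi_t$ for all $t\le T$.*

*Proof.* Let $\Omega_L=\{C_0(X_0)e^{N_T}\le L\}$. For $L>1$ and $0<A\le\sqrt L$, Markov's inequality gives

$$Q_\nu^\eta(\Omega_L^c)\le\nu(C_0>A)+\frac{2A}{\log L}\int N_T\,dQ^\eta_{\pi_0}.$$

Hence $\delta_L:=\sup_\eta Q^\eta_\nu(\Omega_L^c)\to0$ as $L\to\infty$.

On $\Omega_L$ we have $C_0(X_0)\le L\Lambda_t$. By Lemma 6(a), the marginal of $X_t$ on $\Omega_L$ is at most $L\pi_t$. Therefore

$$\mathbb E\Big[\int_t^T|b_s(X_s)|\,ds;\ \Omega_L\Big]\le L\kappa\sqrt\tau.$$

It follows that $X_T$ exists almost surely. With Doob's inequality, we also get

$$Q_\nu^\eta\Big(\sup_{s\ge t}|X_s-X_t|\ge r\Big)\le\delta_L+\frac{(L\kappa+2\sqrt d)\sqrt\tau}{r}, \tag{B.3}$$

which proves (B.2).

Lemma 6(b) gives $\int_0^T\!\int|R|\pi<\infty$. This integral equals $\int\!\int_0^T|\dot\Lambda_t|\,dt\,dQ^\eta_{\pi_0}$, so $\Lambda_t$ converges almost everywhere and in $L^1$. Its limit satisfies $0<e^{-N_T}\le\Lambda_T<\infty$, and thus $\int_0^T|R|\,dt<\infty$ almost surely. Consequently $\pi_t$ converges weakly to the terminal marginal of $P^\eta=\Lambda_TQ^\eta_{\pi_0}$. Conditioning the identity $Q^\eta_\nu=C_0(X_0)\Lambda_T^{-1}P^\eta$ on $X_T$ proves (7). The bound by $L\pi_t$ on $\Omega_L$ now extends to $t=T$, and taking $L=1$ gives the last assertion.

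Finally, Lemma 6(c) and (B.2) imply $\rho_T^\eta\to\rho_T^0$ weakly. For a Borel set $A$ and a continuous function $\vartheta$ with values in $[0,1]$,

$$\sup_\eta\int|\mathbf 1_A-\vartheta|\,d\rho_T^\eta\le\delta_L+L\int|\mathbf 1_A-\vartheta|\,d\pi_T.$$

Choosing first $L$ and then $\vartheta$ makes the right side arbitrarily small. This proves convergence on $A$. □

### B.2 Proof of Proposition 1

Let $\xi\sim\mu$ be independent of a Brownian motion $B$. Then

$$h_t(\xi+B_\tau)=\mathbb E\big[f(\xi)\,\big|\,\xi+B_\sigma,\ \sigma\ge\tau\big].$$

This martingale converges to $f(\xi)$ almost surely and in $L^w$ as $\tau\downarrow0$. Hence $Z_t\uparrow Z$ and $\pi_t\to f^w\mu$ weakly.

Since $R=\frac12w(w-1)|\nabla K|^2\ge0$, only the last condition in (B.1) remains. Write $b=\nabla\log q+(w-1)\nabla K$. Hölder's inequality and the independence of $\xi$ and $G$ give

$$\int\pi_t|\nabla\log q_t|=\int h_t^{w-1}|\nabla q_t|\le\tau^{-1/2}\,\mathbb E\big[h_t(\xi+\sqrt\tau G)^{w-1}f(\xi)|G|\big]\le\tau^{-1/2}Z\,\|G\|_{L^w}.$$

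Also $(w-1)^2|\nabla K|^2\le2R$, and $\int_0^T\!\int R\pi\le Z$ by Lemma 6(b). Cauchy–Schwarz then gives $\int_t^T\!\int(w-1)|\nabla K|\,\pi\le Z\sqrt{2\tau}$. Thus Lemma 7 applies. □

### B.3 The potentials of Corollary 5

Here $K$ is bounded above. Since $\phi_z\ge1$, we have $\pi_t\le\kappa q_t$. It follows that $|\nabla\pi_t|\le\kappa(|\nabla q_t|+|\nabla p_t|)$, whose integral is at most $\kappa'\tau^{-1/2}$.

By (3) and (10), $R_-\le\kappa(1+K_-)$. Moreover,

$$\int\pi_te^{K_-}\le\kappa\int(q_t+p_t)=2\kappa.$$

These bounds give every condition of (B.1) except the third. For that condition, use $K_-\le N+e^{K_--N}$ and apply Gronwall's inequality along each path:

$$N_T\le\kappa e^{\kappa T}\int_0^T\big(1+e^{K_-(t,X_t)-N_t}\big)\,dt.$$

Since $e^{-N_t}\le\Lambda_t$, Lemma 6(a) bounds the integral of the right side against $Q^\eta_{\pi_0}$, uniformly in $\eta$. So Lemma 7 applies. The martingale in Appendix B.2 and bounded convergence identify $\pi_T$ as stated in Corollary 5.

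## C PROOF OF THE ZERO-NOISE LIMIT

We first reduce to tilts with a global Hessian bound. We then write the diffusion in the coordinates of the deterministic flow, a standard device in fluid mixing (Thiffeault, 2003). The use of a Hessian bound to control the Jacobian of a heat-flow map follows Kim & Milman (2012).

### C.1 Model tilts and localization

A *model tilt* is a regular $\pi$, in the sense of Appendix A.2, such that

$$R\ge0,\qquad\nabla^2\log\pi_t\succeq-\Big(\frac1\tau+\kappa\Big)I,\qquad\frac{\tilde p_t}{\kappa}\le\pi_t\le\kappa\tilde p_t,\qquad\int|\nabla\pi_t|\le\frac\kappa{\sqrt\tau}. \tag{C.1}$$

Here $\tilde p_t=\tilde\mu*\mathcal N(0,\tau I)$ for some nonzero finite measure $\tilde\mu$ of compact support. A model tilt satisfies (B.1), and it remains a model tilt when restricted to $[t_0,T)$.

**Proposition 8.** *For a model tilt and any initial density, $\|\rho_T^\eta-\rho_T^0\|_1\to0$ as $\eta\downarrow0$.*

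We prove this in Appendices C.2–C.4. The next lemma reduces the main theorem to it.

**Lemma 9.** *Let $\pi$ be as in Theorem 2 or Corollary 5. Suppose that $f|_{\operatorname{supp}\mu}$ is continuous and positive at $x_0\in\operatorname{supp}\mu$. Then there are $r>0$ and a model tilt $\hat\pi$ with $\nabla\log\hat\pi=b$ on $[0,T)\times B(x_0,r)$.*

*Proof.* For $\delta\in(0,1)$, choose $r$ so that $|\log f-\log f(x_0)|\le\delta$ on $B(x_0,6r)\cap\operatorname{supp}\mu$. Let $\tilde\mu$ be the restriction of $\mu$ to this ball. Define $\tilde p,\tilde q,\tilde K,\tilde\pi,\tilde R$ from $\tilde\mu$ and $f\tilde\mu$, without normalizing. Then $|\tilde K-\log f(x_0)|\le\delta$ everywhere.

*The Hessian bound.* Let $m,\Sigma$ and $m^c,\Sigma^c$ be the posterior means and covariances under $\tilde\mu$ and $f\tilde\mu$. Tweedie's formulas give

$$\nabla^2\log\tilde\pi+\frac I\tau=\frac{\Sigma+\phi_z(\Sigma^c-\Sigma)+\phi_{zz}(m^c-m)(m^c-m)^\top}{\tau^2}.$$

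The likelihood ratio of the two posteriors lies in $[e^{-2\delta},e^{2\delta}]$. A variance is the minimum over centers of a second moment, so $\Sigma^c\succeq e^{-2\delta}\Sigma$. Cauchy–Schwarz gives $(m^c-m)(m^c-m)^\top\preceq(e^{2\delta}-1)^2\Sigma$.

The functions $\phi_z\ge0$ and $\phi_{zz}$ are bounded on the relevant compact set, independently of $\delta$. We fix $\delta$ small enough that the numerator above is positive semidefinite. Then $\tilde\pi$ is regular and satisfies the last three conditions of (C.1). The last holds because $|\nabla\tilde\pi|\le\kappa(|\nabla\tilde p|+|\nabla\tilde q|)$. By (3), $\tilde R$ is bounded below.

*The distant data.* Let $x\in B(x_0,2r)$. The discarded data lie at distance at least $4r$ from $x$. Hence $p-\tilde p$, $q-\tilde q$, and each of their space–time derivatives are $O(\tau^{-k}e^{-8r^2/\tau})$ for some $k$.

The data in $B(x_0,r)$ have positive mass, so $\tilde p$ and $\tilde q$ are at least a constant times $e^{-9r^2/(2\tau)}$ at $x$. Each derivative of $\log\tilde p$ and $\log\tilde q$ is $O(\tau^{-k})$ there, for some $k$. Therefore $D=\log(\pi/\tilde\pi)$ and each of its derivatives are $O(e^{-r^2/\tau})$ on $B(x_0,2r)$.

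Choose $\chi\in C_c^\infty(B(x_0,2r))$ equal to $1$ on $B(x_0,r)$, and set $\hat\pi=\tilde\pi\,e^{\chi D+At}$. Its residual is

$$\tilde R+A+\partial_t(\chi D)+\tfrac12\Delta(\chi D)+\nabla\log\tilde\pi\cdot\nabla(\chi D)+\tfrac12|\nabla(\chi D)|^2.$$

All terms involving $D$ are bounded, so the residual is nonnegative for large $A$. Regularity and the other conditions in (C.1) persist with a larger $\kappa$. □

*Proof of Theorem 2 and Corollary 5.* Assume (C) and fix $\delta>0$. By (7), $\rho_T^0\ll\mu^c$, so Lemma 9 applies at $\rho_T^0$-almost every point. Choose finitely many of its balls $B(x_i,r_i)$ so that the open set $O=\bigcup_iB(x_i,r_i/2)$ has $\rho_T^0(O)>1-\delta$. Partition $O$ into Borel sets $O_i\subset B(x_i,r_i/2)$.

By (B.2), we can choose $t_0<T$ such that $\rho^0_{t_0}(O)>1-\delta$ and, for all $\eta$,

$$Q^\eta_\nu\Big(\sup_{s\ge t_0}|X_s-X_{t_0}|\ge\min_ir_i/2\Big)\le\delta.$$

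Let $S_i^\eta$ be the transition kernel from $t_0$ to $T$ for the $i$th model tilt. When driven by the same noise, the model sampler and the true sampler agree until they leave $B(x_i,r_i)$. Thus

$$\Big\|\rho_T^\eta-\sum_i(\mathbf 1_{O_i}\rho_{t_0}^\eta)S_i^\eta\Big\|_1\le\rho^\eta_{t_0}(O^c)+2\delta.$$

By Lemma 6(c) and Proposition 8, each summand converges in norm to its value at $\eta=0$. Hence $\limsup\|\rho_T^\eta-\rho_T^0\|_1\le6\delta$. This proves the limit under (C).

If instead $\phi=z$ on some interval $[t_0,T]$, use Lemma 6(c) up to $t_0$. On $[t_0,T]$, apply Theorem 2 with $w=1$ and $\mu=\mu^c$. □

### C.2 The limiting Dirichlet form

For the rest of this appendix, $\pi$ is a model tilt, $\kappa$ is the constant in (C.1), and $Z=\lim_{t\uparrow T}Z_t$. Let $\Phi_t$ be the flow of $b/2$. Its limit $\Phi_T$ exists almost everywhere by Lemma 7. Define

$$m_t(dx)=\pi_0(x)\,e^{\int_0^tR(s,\Phi_s(x))\,ds}\,dx.$$

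By (A.1) and Lemma 7, these measures increase to $m_T$, and $(\Phi_t)_\#m_t=\pi_t$ for all $t\le T$. Their monotonicity gives

$$\int|\Phi_T-\Phi_t|\,dm_t\le\frac12\int_t^T\!\!\int|\nabla\pi_s|\le\kappa\sqrt\tau. \tag{C.2}$$

Let $\mathcal H=L^2(m_T)$, with norm $\|\cdot\|$. Let $\Pi$ be conditional expectation given $\Phi_T$, and let $\mathcal D=C_b^1(\mathbb R^d)$.

Put $J_t=D\Phi_t$ and $\Gamma_t=\tau J_t^{-1}J_t^{-\top}$. For $\psi\in\mathcal D$,

$$\nabla\psi^\top\Gamma_t\nabla\psi=\tau\,|\nabla(\psi\circ\Phi_t^{-1})|^2\circ\Phi_t.$$

Since $\dot J_t=\frac12\nabla^2\log\pi_t(\Phi_t)J_t$, the Hessian bound yields

$$\dot\Gamma_t=-J_t^{-1}\big(I+\tau\nabla^2\log\pi_t\big)J_t^{-\top}\preceq\kappa\Gamma_t.$$

Thus $e^{\kappa\tau}\Gamma_t$ decreases from $Te^{\kappa T}I$ to a limit $\Gamma_T$. On $\mathcal D$, define the quadratic forms

$$\mathcal E_t(\psi)=e^{\kappa\tau}\!\int\nabla\psi^\top\Gamma_t\nabla\psi\,dm_T,\qquad\mathcal E(\psi)=\int\nabla\psi^\top\Gamma_T\nabla\psi\,dm_T.$$

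Then $\mathcal E_t(\psi)\downarrow\mathcal E(\psi)$. We use the same letters for the associated bilinear forms.

The form $\mathcal E$ need not be closable, so we pass to its regular part (Simon, 1978). We recall the construction. Let $\mathcal W$ be the closure of $\{(\psi,\Gamma_T^{1/2}\nabla\psi):\psi\in\mathcal D\}$ in $\mathcal H\oplus\mathcal H^d$, and let $\mathcal W_0=\{v:(0,v)\in\mathcal W\}$. For $(a,v)\in\mathcal W$, let $\partial a$ be the projection of $v$ onto $\mathcal W_0^\perp$. The operator $\partial$ is densely defined, and its graph $\mathcal W\cap(\mathcal H\oplus\mathcal W_0^\perp)$ is closed. Set

$$\bar{\mathcal E}(a)=\|\partial a\|^2,\qquad\mathcal L=\partial^*\partial.$$

The operator $\mathcal L$ is nonnegative and self-adjoint. On $\mathcal D$, the difference $\mathcal E-\bar{\mathcal E}$ is the squared norm of the $\mathcal W_0$-component of $\Gamma_T^{1/2}\nabla\psi$, so it is nonnegative. Since $(a,\partial a)\in\mathcal W$, each $a\in\operatorname{dom}\partial$ has approximants $\psi_n\in\mathcal D$ with

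$$\|\psi_n-a\|\to0,\qquad\bar{\mathcal E}(\psi_n-a)\to0,\qquad(\mathcal E-\bar{\mathcal E})(\psi_n)\to0. \tag{C.3}$$

### C.3 Functions of zero energy depend only on the endpoint

**Lemma 10.** *If $a\in\ker\mathcal L$, then $\Pi a=a$.*

*Proof.* We first show that, for every $L\ge1$, there is a constant $\kappa_L$ such that

$$\|\psi-\Pi\psi\|_{L^1(m_T)}\le\frac{\kappa'}L\|\psi\|_\infty+\kappa_L\,\mathcal E(\psi)^{1/2},\qquad\psi\in\mathcal D, \tag{C.4}$$

where $\kappa'$ does not depend on $L$.

Fix $t<T$ and tile $\mathbb R^d$ by cubes of side $L\sqrt\tau$. A uniformly shifted grid separates two points $x,y$ with probability at most $\sqrt d\,|x-y|/(L\sqrt\tau)$. By (C.2), we can fix a shift for which $\Phi_t$ and $\Phi_T$ lie in the same cube outside a set of $m_t$-mass $\kappa\sqrt d/L$.

For a cube $A$, let $3A$ be its concentric triple, and put $M_A=\tau^{d/2}\sup_A\tilde p_t$. The cubes have side at least $\sqrt\tau$, so $\sum_A\sup_{x\in A}e^{-|x-z|^2/(2\tau)}$ is bounded in terms of $d$ alone. Hence $\sum_AM_A\le\kappa'$.

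Call $A$ *good* if $\tilde\mu(3A)\ge M_A/L$, and *bad* otherwise. If $z+\sqrt\tau G\in A$ and $|G|\le L$, then $z\in3A$. Therefore

$$\sum_{A\text{ bad}}\int_A\tilde p_t\le\tilde\mu(\mathbb R^d)\,\mathbb P(|G|>L)+\sum_{A\text{ bad}}\tilde\mu(3A)\le\frac{\kappa'}L.$$

On a good cube,

$$\inf_A\tilde p_t\ge(2\pi\tau)^{-d/2}e^{-2dL^2}\tilde\mu(3A)\ge\frac{(2\pi)^{-d/2}e^{-2dL^2}}{L}\sup_A\tilde p_t.$$

By (C.1), both estimates hold for $\pi_t$, up to constants.

Let $\psi_t=\psi\circ\Phi_t^{-1}$, and let $\vartheta$ equal the Lebesgue average of $\psi_t$ on each cube. On a good cube, the $L^1$ Poincaré inequality gives

$$\int_A|\psi_t-\vartheta|\,\pi_t\le\kappa_L\sqrt\tau\int_A|\nabla\psi_t|\,\pi_t.$$

Sum this over good cubes. Use the bound $2\|\psi\|_\infty$ on the bad cubes, on the set where the grid separates $\Phi_t$ from $\Phi_T$, and against the measure $m_T-m_t$. We obtain

$$\int|\psi-\vartheta\circ\Phi_T|\,dm_T\le2\|\psi\|_\infty\Big(\frac{\kappa'}L+Z-Z_t\Big)+\kappa_L\sqrt{Z\,\mathcal E_t(\psi)}.$$

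The map $\Pi$ fixes $\vartheta\circ\Phi_T$ and contracts $L^1$. So $\|\psi-\Pi\psi\|_{L^1}$ is at most twice the left side. Letting $t\uparrow T$ proves (C.4).

Now let $a\in\ker\mathcal L=\ker\partial$. By (C.3), there are $\psi_n\to a$ with $\mathcal E(\psi_n)\to0$. Apply (C.4) to $\arctan\psi_n$, whose energy is at most $\mathcal E(\psi_n)$. Let $n\to\infty$ and then $L\to\infty$. This shows that $\arctan a$, and hence $a$, is a function of $\Phi_T$. □

### C.4 Proof of Proposition 8

**Step 1: Reduction to a norm inequality.** By linearity and approximation in $L^1$, we may take $\nu=C_0\pi_0$ with $C_0\in C_c^\infty$ and $0\le C_0\le1$, without normalizing $\nu$. Lemma 7 gives $\rho_t^\eta=C_t^\eta\pi_t$ with $0\le C^\eta_t\le1$ for all $t\le T$. It also gives $C_T^\eta\to C_T^0$ weakly in $L^2(\pi_T)$.

Let $c_*=d\nu/dm_T$. Since $\rho_T^0=(\Phi_T)_\#\nu$, we have $C_T^0\circ\Phi_T=\Pi c_*$. Strong convergence in $L^2(\pi_T)$, and hence the proposition, will therefore follow from

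$$\limsup_{\eta\downarrow0}\|C^\eta_T\|_{L^2(\pi_T)}\le\|\Pi c_*\|. \tag{C.5}$$

For a bounded continuous $\vartheta$ and $t\le s<T$, inequality (A.4) gives

$$2\int\vartheta\,d\rho_s^\eta-\int\vartheta^2\pi_s\le\int(C_s^\eta)^2\pi_s\le\int(C_t^\eta)^2\pi_t.$$

Let $s\uparrow T$ and take the supremum over $\vartheta$. This yields

$$\|C_T^\eta\|_{L^2(\pi_T)}\le\|C_t^\eta\|_{L^2(\pi_t)}\qquad\text{for every }t<T. \tag{C.6}$$

**Step 2: A comparison path.** Fix $\delta\in(0,1)$. Choose $n$ so that $a_0=\mathbf 1_{[0,n]}(\mathcal L)c_*$ satisfies $\|a_0-c_*\|\le\delta$, and put $a(u)=e^{-u\mathcal L}a_0$. As $u\to\infty$, $a(u)$ converges to the projection of $c_*$ onto $\ker\mathcal L$. By Lemma 10, there is $u_1\ge1$ with

$$\|a(u_1)\|\le\|\Pi c_*\|+\delta.$$

The Taylor series of $a$ and of $a'=da/du$ converge uniformly on $[0,u_1]$ in the graph norm of $\partial$. Truncate the series and approximate its coefficients by (C.3). This gives a polynomial $\psi(u)$ with coefficients in $\mathcal D$ such that, on $[0,u_1]$,

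$$\|\psi-a\|+\|\psi'-a'\|+\bar{\mathcal E}(\psi-a)+(\mathcal E-\bar{\mathcal E})(\psi)\le\delta^2/u_1. \tag{C.7}$$

**Step 3: Removing the residual near the endpoint.** Fix $t_1<T$ and put $\tau_1=T-t_1$. For $t\ge t_1$, let $V_t^\eta(y)=\mathbb E\,C^0_{t_1}(Y_{t-t_1})$, with $Y$ as in (5). Then $0\le V^\eta\le1$, and $V^\eta$ solves (A.2) with $S=0$.

Apply (A.3) to $C^\eta-V^\eta$ with $\Theta(x)=x^2$. The last integrand is $\pi R\,[(V^\eta)^2-(C^\eta)^2]\le\pi R$. Hence

$$\|C_t^\eta-V_t^\eta\|^2_{L^2(\pi_t)}\le\|C_{t_1}^\eta-C_{t_1}^0\|^2_{L^2(\pi_{t_1})}+Z-Z_{t_1}. \tag{C.8}$$

The first term on the right tends to zero with $\eta$, by Lemma 6(c).

Next, drive two solutions of (5) by the same noise. By (C.1), their squared distance grows at logarithmic rate at most $1/(\tau+s)+\kappa$. Therefore

$$\tau\|\nabla V_t^\eta\|_\infty^2\le\tau_1e^{\kappa T}\|\nabla C_{t_1}^0\|_\infty^2, \tag{C.9}$$

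uniformly in $\eta$ and $t\ge t_1$.

**Step 4: Comparison on the slow time scale.** For $\eta>0$ and $0\le u\le u_1$, set

$$t=t(u)=T-\tau_1e^{-2u/\varepsilon},\qquad c(u)=V^\eta_t\circ\Phi_t,\qquad v=c-\psi,\qquad y(u)=\int v^2\,dm_t.$$

Both $c(u)$ and $v(u)$ belong to $\mathcal D$. Equation (A.2) becomes $c'=\tau[\pi^{-1}\operatorname{div}(\pi\nabla V^\eta)]\circ\Phi_t$. Integration by parts gives

$$y'\le-2\int\nabla c^\top\Gamma_t\nabla v\,dm_t-2\int\psi'v\,dm_t+\|v\|_\infty^2\,\frac{dZ_{t(u)}}{du}. \tag{C.10}$$

By (C.9) and the bound on $\Gamma_t$, the first two integrands are bounded uniformly in $\eta$, $u$ and $x$. We may thus replace these two integrals by $\mathcal E_t(c,v)$ and $\langle\psi',v\rangle_{\mathcal H}$. The error is $O(e^{\kappa\tau}Z-Z_t)$, with a constant that depends on $t_1$ and $\psi$ but not on $\eta$. For each $u>0$ we have $t(u)\to T$ as $\eta\downarrow0$. The integral of the error over $[0,u_1]$ therefore tends to zero.

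Every nonnegative form $\mathcal F$ satisfies $-\mathcal F(v+g,v)\le\frac14\mathcal F(g)$. Apply this to $\mathcal E_t-\bar{\mathcal E}$ and to $\bar{\mathcal E}$, and use $\langle a',v\rangle=-\bar{\mathcal E}(a,v)$:

$$\begin{aligned}-\mathcal E_t(c,v)-\langle\psi',v\rangle&=-(\mathcal E_t-\bar{\mathcal E})(v+\psi,v)-\bar{\mathcal E}(v+\psi-a,v)-\langle\psi'-a',v\rangle\\&\le\tfrac14(\mathcal E_t-\bar{\mathcal E})(\psi)+\tfrac14\bar{\mathcal E}(\psi-a)+\|\psi'-a'\|\,\|v\|.\end{aligned}$$

Here $\|v\|\le2\sqrt Z+1$. Also $\mathcal E_{t(u)}(\psi(u))\to\mathcal E(\psi(u))$ boundedly for $u>0$. Integrating (C.10) and using (C.7), we obtain

$$\limsup_{\eta\downarrow0}y(u_1)\le y(0)+(4\sqrt Z+2)\delta^2+\Big(1+\sup_{u\le u_1}\|\psi(u)\|_\infty\Big)^2(Z-Z_{t_1}). \tag{C.11}$$

The value $y(0)$ does not depend on $\eta$. As $t_1\uparrow T$, the function $c(0)=d\nu/dm_{t_1}$ converges boundedly to $c_*$. Hence $y(0)\to\|c_*-\psi(0)\|^2\le4\delta^2$.

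**Step 5: Conclusion.** Apply (C.6) at $t=t(u_1)$. Since $m_t\le m_T$,

$$\|C_T^\eta\|_{L^2(\pi_T)}\le\|C_t^\eta-V_t^\eta\|_{L^2(\pi_t)}+\sqrt{y(u_1)}+\|\psi(u_1)\|.$$

Let $\eta\downarrow0$ and then $t_1\uparrow T$, recalling that $\psi$ was chosen before $t_1$. Inequalities (C.8) and (C.11) give

$$\limsup_{\eta\downarrow0}\|C_T^\eta\|_{L^2(\pi_T)}\le(4\sqrt Z+6)^{1/2}\delta+\|\Pi c_*\|+2\delta.$$

Since $\delta$ is arbitrary, (C.5) follows. □

## D PROOF OF THEOREM 3

Differentiating the relative entropy between two Fokker–Planck solutions is standard; see, for example, Albergo et al. (2023). We combine it with a dissipation bound that comes from the sign of $R$. We may assume $\mathcal B<\infty$.

First let $\mu$ have compact support, and let $C_0\in C_b^\infty$ be bounded away from zero. By (4), $C_t^\eta$ is bounded away from zero on compact subintervals of $[0,T)$. Put $g=\nabla\log C^\eta$. Apply (A.3) with $\Theta(x)=x\log x$, and use $R\ge0$ together with Jensen's bound $\int\rho_t^\eta\log C_t^\eta\ge-\log Z$. This gives

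$$\frac\varepsilon2\int_0^t\!\!\int|g|^2\rho^\eta\le\mathcal B. \tag{D.1}$$

The density $\rho^\eta$ solves the continuity equation with velocity $\frac12(b-\varepsilon g)$, and similarly for $\rho^\zeta$. Put $\varepsilon'=\zeta^2$ and $v=\nabla\log(\rho^\eta/\rho^\zeta)$. Then

$$\frac d{dt}D_{\rm KL}(\rho_t^\eta\|\rho_t^\zeta)=-\frac12\int\big((\varepsilon-\varepsilon')g+\varepsilon'v\big)\cdot v\,\rho^\eta\le\frac{(\varepsilon-\varepsilon')^2}{8\varepsilon'}\int|g|^2\rho^\eta.$$

With (D.1), this proves the bound (8) at every $t<T$. The calculation does not use the normalization of $\mu$ or $f\mu$.

For general $\mu$, restrict $\mu$ and $f\mu$ to $B(0,n)$. The resulting tilts $\pi_0^n$ converge pointwise to $\pi_0$. By Jensen's inequality they are dominated by $(f^w\mu)*\mathcal N(0,TI)$, so they also converge in $L^1$. The drifts converge locally uniformly on $[0,t]\times\mathbb R^d$. Start the samplers from the normalized densities $C_0\pi_0^n$. Coupling by the same noise shows that their time-$t$ laws converge weakly. The constants $\mathcal B$ also converge, so lower semicontinuity of relative entropy passes the bound to the limit.

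For general $C_0$, truncate above and below, approximate by a constant plus a function in $C_c^\infty$, and normalize. This gives admissible boundary factors that converge in $L^1(\pi_0)$ and whose entropies converge. Lower semicontinuity applies again, and once more as $t\uparrow T$.

Finally, if $\nu=q_0$, then $\int\nu\log C_0=-(w-1)D_{\rm KL}(q_0\|p_0)\le0$. For a label, $Z\le p(c)^{1-w}$. □

## E PROOF OF THEOREM 4

Write $\lambda=\mu^c$ in (9). Let $\rho^\eta[\lambda]$ be the terminal law from $\nu=q_0$, and let $\sigma^\eta[\lambda]$ be the terminal measure from $\pi_0$. Here $h\le2$, $Z=2^{w-1}$ and $\pi_T=Z\lambda$. Since $\pi_t\le Zq_t$,

$$\rho^\eta[\lambda]\ge\sigma^\eta[\lambda]/Z. \tag{E.1}$$

### E.1 Stability in the data

We have $N_T=0$ and $\nu(C_0>L)\le L^{-1/(w-1)}$. By Appendix B.2, the bound (B.3) is therefore uniform in $\lambda$, for both initializations.

If $\lambda_n\to\lambda$ weakly, the initial densities converge in $L^1$ and the drifts converge locally uniformly before $T$. Together with (B.3), this shows that $\rho^\eta[\lambda]$ and $\sigma^\eta[\lambda]$ are weakly continuous in $\lambda$ for each fixed $\eta\ge0$.

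Let $p_t^-$ be the density of $\mathcal N(-1,\tau)$. Then

$$\int(2-h_t)\,q_t\le2\int\min(q_t,p_t^-)\le4\,\mathbb P\big(G>1/(2\sqrt\tau)\big).$$

Thus $Z_t=\int h_t^{w-1}q_t\to Z$ uniformly in $\lambda$.

### E.2 DDIM depletes the leftmost atom

**Lemma 11.** *There is a function $\beta$, independent of $\lambda$, such that $\beta(u)\to0$ as $u\downarrow0$ and $\rho^0[\lambda](\{0\})\le u\beta(u)$ whenever $u=\lambda(\{0\})>0$.*

*Proof.* It suffices to consider small $u$. Let $m^c\in[0,1]$ be the conditional posterior mean. Then

$$\partial_xK_t=(1-h_t/2)(m^c+1)/\tau>0.$$

For $x\le-\frac12$ we have $h_t\le1$, so $\partial_xK_t\ge1/(2\tau)$.

Let $F_t$ be the distribution function of $q_t$, and put $U_t=F_t(X_t)$ along the deterministic sampler. Then $U_0$ is uniform on $[0,1]$, and

$$\dot U_t=\tfrac12(w-1)\,q_t(X_t)\,\partial_xK_t(X_t)>0.$$

On $\{X_T=0\}$ we have $\limsup_{t\uparrow T}U_t\le u$. Hence $U_t\le u$ for all $t$ on this event.

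For $t\le T/2$ and $x\le1$, we have $F_t(x)\ge\mathbb P\big(1+\sqrt{T/2}\,G\le x\big)$. So $U_t\le u$ forces $X_t\le-\ell(u)$, where $\ell$ does not depend on $\lambda$ and $\ell(u)\to\infty$ as $u\downarrow0$.

The Gaussian tail bound, applied to each component of $q_t$, gives $q_t(x)/F_t(x)\ge|x|/\tau$ for $x<0$. Once $\ell(u)\ge\frac12$, we therefore have

$$\frac d{dt}\log U_t\ge\frac{(w-1)\,\ell(u)}{4\tau^2}\qquad\text{for }t\le T/2,\text{ on }\{X_T=0\}.$$

Integrating gives $U_0\le u\beta(u)$ on this event, with $\beta(u)=e^{-(w-1)\ell(u)/(4T)}$. □

### E.3 Positive noise splits an atom proportionally

Let $\lambda$ be finitely supported, with $\lambda(\{0\})=m>0$. For $\theta\in(0,1)$ and small $a>0$, put

$$\lambda_a=\lambda+(1-\theta)\,m\,(\delta_a-\delta_0).$$

**Lemma 12.** *For fixed $\eta>0$, we have $\sigma^\eta[\lambda_a](\{0\})\to\theta\,\sigma^\eta[\lambda](\{0\})$ as $a\downarrow0$.*

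*Proof.* Run the sampler for $\lambda_a$ with $C_0=1$, so that $0\le C\le1$. By (A.4), $\varepsilon\int_0^T\!\int\pi|\partial_xC|^2\le Z$. Hence there is a time $t$, with $\tau\in[a,\sqrt a]$, at which

$$\tau\int\pi_t|\partial_xC_t|^2\le\frac{2Z}{\varepsilon\log(1/a)}.$$

As $a\downarrow0$, both $\tau$ and $a/\sqrt\tau$ tend to zero. So $\sqrt\tau\,\pi_t(\sqrt\tau y)$ converges locally uniformly to $Zm$ times the standard Gaussian density. The displayed bound then shows that the oscillation of $y\mapsto C_t(\sqrt\tau y)$ tends to zero on compact sets. Every sequence $a\downarrow0$ thus has a subsequence along which this function converges locally uniformly to a constant $k$.

Fix an open interval $A$ around $0$ whose closure contains no other atom of $\lambda$. Since $\pi_t\le Zq_t$, we have $\limsup\int_A\pi_t\le Zm$. So no mass of $\mathbf 1_A\pi_t$ escapes in the rescaled variable, and

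$$\int_A|C_t-k|\,\pi_t\to0.$$

Let $S$ be the transition kernel from $t$ to $T$. Lemma 7, started at time $t$, gives $\pi_tS\le Z\lambda_a$. The two measures differ in mass by $Z-Z_t\to0$. By (B.3), the mass that $S$ carries from $\mathbf 1_{A^c}\pi_t$ to $\{0,a\}$ is $O(\sqrt\tau)$. Consequently,

$$\sigma^\eta[\lambda_a](\{0\})=kZm\theta+o(1),\qquad\sigma^\eta[\lambda_a](A)=kZm+o(1).$$

By Appendix E.1, the second quantity converges to $\sigma^\eta[\lambda](\{0\})$. This identifies $k$ along every subsequence and proves the claim. □

### E.4 The construction

Start from $\lambda^{(0)}=\delta_0$. Suppose that $\lambda=\lambda^{(n-1)}$ is finitely supported, with mass $m>0$ at $0$. The correction in (7) is strictly positive when $C_0=1$, so

$$\gamma:=\sigma^0[\lambda](\{0\})/Z>0.$$

Make the following choices in order.

1. Choose $\theta\in(0,1)$ with $m\,\beta(\theta m)\le\gamma/4$.
2. Choose $\eta_n\in(0,1/n)$ with $\sigma^{\eta_n}[\lambda](\{0\})/Z>\gamma/2$ and $\omega(\eta_n)\le\theta\gamma/4$. This is possible by Proposition 1.
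3. Choose $a_n\in(0,2^{-n})$ smaller than every positive atom location of $\lambda$, so that $\lambda^{(n)}=\lambda_{a_n}$ satisfies $\rho^{\eta_n}[\lambda^{(n)}](\{0\})>\theta\gamma/2$. By Lemma 12 and (E.1), every sufficiently small $a_n$ works.

Lemma 11 gives $\rho^0[\lambda^{(n)}](\{0\})\le\theta\gamma/4$. The function $\vartheta_n(x)=(1-|x|/a_n)_+$ equals $\mathbf 1_{\{0\}}$ on the support of $\lambda^{(n)}$. Hence, at $\lambda'=\lambda^{(n)}$,

$$\int\vartheta_n\,d\big(\rho^{\eta_n}[\lambda']-\rho^0[\lambda']\big)>\theta\gamma/4\ge\omega(\eta_n). \tag{E.2}$$

By Appendix E.1, (E.2) remains true for all $\lambda'$ within some $1$-Wasserstein distance $r_n>0$ of $\lambda^{(n)}$. In step 3, we may also require $a_n\le2^{-n}\min_{1\le j<n}r_j$. Since $W_1(\lambda^{(n)},\lambda^{(n-1)})\le a_n$, the sequence then converges to a law $\mu^c$ on $[0,1]$ that satisfies (E.2) for every $n$. As $0\le\vartheta_n\le1$, this proves (b).

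For (a), stop after the first split. When $\lambda=\delta_0$, we have $\sigma^\eta[\lambda](\{0\})=Z_0$ for every $\eta$. So $\gamma$ and $\theta$ depend only on $w$ and $T$, and step 3 can be carried out for any $\eta\in(0,1]$. The first inequality in (E.2) gives (a) with $c_0=\theta\gamma/4$. □
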